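\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{defn}[prop]{Definition}
\newtheorem{remark}[prop]{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\TV}{\mathsf{TV}}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\fit}{fit}
\DeclareMathOperator{\err}{err}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\title{Learning Stochastic Block Models from Unaligned Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
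We determine, up to a factor $n^{o(1)}$, the minimax rate for learning a stochastic block model with $k\le n$ blocks from $N$ independent $n$-vertex graphs that have no correspondence between their vertices. When $k\to\infty$ and $N$ is polynomial in $n$, the risk in the graphon distance $\delta_1$, and in $\delta_2^2$, is $\sqrt{k/(Nn)}+1/\sqrt n$. No separation or identifiability condition is imposed. We also show that $(\varepsilon^{-1}\log k)^{2+o(1)}$ vertices are necessary and sufficient to distinguish every pair of $k$-block models at distance $\varepsilon$. Both upper bounds follow from a synchronization theorem for the Gromov--Wasserstein distance: if samples from two networks can be aligned, by couplings that may depend arbitrarily on the samples, then a single coupling aligns the networks themselves.
\end{abstract}

\maketitle

\section{Introduction}

\para{Motivating examples.} Suppose that $N$ graphs, each on its own set of $n$ vertices, are drawn from one stochastic block model with $k$ blocks. This situation arises in several settings:
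\begin{itemize}
\item \textbf{Graph learning.} A graphon is fitted to a collection of graphs by Gromov--Wasserstein barycenters~\cite{XLCZ} or by ordering all of their vertices jointly~\cite{SR}. Such fits are used, for instance, to augment training data~\cite{GMixup}.
\item \textbf{Ecology.} Food webs with different species are described by a common block structure~\cite{CBD}.
\item \textbf{Identifiability.} Letting $N\to\infty$ leads to the question of how many vertices determine a block model~\cite{LS,AMR}. It is known that $4k^2-k$ vertices determine it exactly~\cite{GKP}.
\end{itemize}

\para{The estimation problem.} A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. It generates a random graph by drawing independent uniform $\xi_1,\dots,\xi_n$ and joining each pair $i<i'$ independently with probability $W(\xi_i,\xi_{i'})$. The $k$-block models are the step graphons with at most $k$ steps, and we denote them by $\mathcal W_k$. Since vertex labels carry no information, error is measured by
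\[
\delta_p(W,W')^p=\inf_\pi\iint|W(x,x')-W'(y,y')|^p\,\pi(dx,dy)\,\pi(dx',dy'),
\]
where $\pi$ ranges over couplings of two uniform measures. Up to a factor of two, $\delta_p$ is the Gromov--Wasserstein distance~\cite{Memoli,CM}. It agrees with the usual definition by measure-preserving bijections~\cite[Ch.~8]{Lovasz}. For $p\in[1,2]$, the minimax risk is
\[
R_p(N,n,k)=\inf_{\widehat W}\sup_{W\in\mathcal W_k}\E\,\delta_p(\widehat W,W)^p ,
\]
where $\widehat W$ is a graphon computed from the $N$ graphs.

Klopp, Tsybakov and Verzelen~\cite{KTV} proved that $R_2(1,n,k)\asymp\sqrt{k/n}$ for $2\le k\le n$. This error comes from estimating the sizes of the blocks, so one would like to pool the graphs and obtain $\sqrt{k/(Nn)}$. However, each graph shows its blocks only up to relabeling. When the model has exact or approximate symmetries, the best matching between two graphs follows the sampling noise, and pooling along it is biased. To our knowledge, the minimax rate for $N$ graphs has remained open, with the whole range between $\sqrt{k/(Nn)}$ and $\sqrt{k/n}$ undecided.

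\para{Contributions.} Our results are as follows.
\begin{enumerate}
\item \textbf{From many alignments to one.} Suppose that $n$-samples from two $k$-block models can be coupled so that they are $\varepsilon$-close with constant probability. Then the models are within $n^{o(1)}(\varepsilon+\log k/\sqrt n)$ of each other in $\delta_1$ (Theorem~\ref{thm:sync}). The triangle inequality gives an additive error of $\sqrt{k/n}$ here, and exhaustive sampling gives $(\log^2k/n)^{1/3}$. We reach the exponent $1/2$ by taking high powers of approximate automorphisms.

\item \textbf{Approximate identifiability.} For $\varepsilon$ below an absolute constant, the number of vertices needed to distinguish every pair of $k$-block models at distance $\varepsilon$ is $(\varepsilon^{-1}\log k)^{2+o(1)}$ (Theorem~\ref{thm:test}). The bound implied by~\cite{KTV} is $O(k/\varepsilon^2)$.

\item \textbf{The minimax rate.} If $k\le n$, $k\to\infty$ and $N\le n^{O(1)}$, then
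\[
R_p(N,n,k)=n^{o(1)}\Big(\sqrt{\frac{k}{Nn}}+\frac1{\sqrt n}\Big)
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}, Corollary~\ref{cor:rate}). Up to $n^{o(1)}$, the first $k$ graphs can therefore be pooled without loss in every block model, and polynomially many further graphs bring no worst-case gain. The upper bound is an oracle inequality that holds for all graphons.
\end{enumerate}

\para{Outline.} Section~\ref{sec:prelim} fixes notation and collects elementary inequalities. Section~\ref{sec:sync} proves the synchronization theorem. Section~\ref{sec:stat} derives the statistical results and states what remains open.

\section{Preliminary Concepts and Notation}\label{sec:prelim}

Throughout, $k\ge3$ and logarithms are natural. The letter $C$ denotes a large absolute constant that may change from line to line, and $a\lesssim b$ means $a\le Cb$. For a measure $\alpha$ on a finite set, we write $\alpha(g)=\sum_x\alpha(x)g(x)$.

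\subsection{Networks and Distortion}

\begin{defn}[Network]
A \textbf{network} is a triple $\cX=(X,\mu,A)$, where $|X|\le k$, $\mu$ is a probability measure on $X$, and $A:X\times X\to[0,1]$ is symmetric. We identify it with the corresponding element of $\mathcal W_k$. For another probability measure $\alpha$ on $X$, we write $\cX_\alpha=(X,\alpha,A)$.
\end{defn}

\begin{defn}[Distortion]
Let $\cX=(X,\mu,A)$ and $\cY=(Y,\nu,B)$ be networks. For a probability measure $\pi$ on $X\times Y$ and a point $z=(x,y)$, put
\[
c(z,\pi)=\sum_{x',y'}|A(x,x')-B(y,y')|\,\pi(x',y'),\qquad \dis(\pi)=\sum_z\pi(z)\,c(z,\pi).
\]
\end{defn}

The pseudometric $\delta(\cX,\cY):=\delta_1(\cX,\cY)$ is the minimum of $\dis(\pi)$ over couplings of $\mu$ and $\nu$. For a Markov kernel $S$ from $X$ to $Y$, let $\alpha\otimes S$ be the measure $\alpha(x)S(x,y)$, and let $\alpha S$ be its second marginal.

A probability measure $\beta$ on $Y$ defines the \emph{row pseudometric}
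\[
d_\beta(y,y')=\sum_u\beta(u)\,|B(y,u)-B(y',u)|\le1.
\]
We write $d=d_\nu$. For a signed measure $\varphi$ on $Y$ of total mass zero, let $\|\varphi\|$ be the supremum of $\varphi(f)$ over functions $f$ that are $1$-Lipschitz for $d$. By Kantorovich duality, $\|\beta-\beta'\|$ is the $1$-Wasserstein distance for $d$.

\subsection{Changes of Measure}

Let $h(\alpha,\beta)^2=\sum(\sqrt\alpha-\sqrt\beta)^2$. The Hellinger distance $h$ is a metric and contracts under Markov kernels. Its square is convex, and is bounded by the Kullback--Leibler and $\chi^2$ divergences. A maximal coupling shows that
\begin{equation}\label{eq:tv}
\delta(\cX_\alpha,\cX_\beta)\le\textstyle\sum|\alpha-\beta|\le2h(\alpha,\beta).
\end{equation}
If we accept a constant factor, a change of measure costs only $h^2$.

\begin{lemma}\label{lem:change}
Let $\alpha,\beta$ be probability measures on a finite set, let $h=h(\alpha,\beta)$, and let $g$ take values in $[0,1]$.
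\begin{enumerate}
\item[(i)] $\alpha(g)\le2\beta(g)+2h^2$.
\item[(ii)] $\sum|\alpha-\beta|\,g\le2h\sqrt{\beta(g)}+h^2$.
\item[(iii)] If the set is $X$ and $S$ is a kernel to $Y$, then $\dis(\alpha\otimes S)\le4\dis(\beta\otimes S)+6h^2$.
\item[(iv)] If the set is $Y$, then $\delta(\cY_\alpha,\cY_\beta)\le4\|\alpha-\beta\|+2h(\alpha,\nu)^2+2h(\beta,\nu)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\psi=\sqrt\alpha-\sqrt\beta$. Part (i) follows from $\alpha\le2\beta+2\psi^2$. Part (ii) follows from $\alpha-\beta=2\psi\sqrt\beta+\psi^2$ and Cauchy--Schwarz. For (iii), apply (i) in each of the two variables.

For (iv), let $(y,y')$ and $(u,u')$ be independent draws from a coupling of $\alpha$ and $\beta$ that is optimal for $d$. Inserting $B(y',u)$ and using symmetry,
\[
\E|B(y,u)-B(y',u')|\le\E\,d_\alpha(y,y')+\E\,d_\beta(u,u').
\]
By (i), $d_\alpha\le2d+2h(\alpha,\nu)^2$, and likewise for $\beta$.
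\end{proof}

\subsection{Sampled Matrices and Least Squares}

For $\mathbf x\in X^n$, let $A[\mathbf x]$ be the matrix $(A(x_i,x_{i'}))_{i,i'\le n}$. Put $|\Theta|_1=n^{-2}\sum_{i,i'}|\Theta_{ii'}|$. Then $|A[\mathbf x]-B[\mathbf y]|_1$ is the distortion of the empirical measure of the pairs $(x_i,y_i)$.

\begin{defn}[Sample Distance]
Let $\D_n(\cX,\cY)$ be the $1$-Wasserstein distance, for $|\cdot|_1$, between the laws of $A[\mathbf x]$ and $B[\mathbf y]$, where $\mathbf x\sim\mu^{\otimes n}$ and $\mathbf y\sim\nu^{\otimes n}$.
\end{defn}

These laws are the ones in Gromov's reconstruction theorem~\cite{Gromov}. Wasserstein distances between them are studied for metric measure spaces in~\cite{XW}. Drawing the pairs $(x_i,y_i)$ independently from an optimal coupling gives
\begin{equation}\label{eq:easy}
\D_n(\cX,\cY)\le\delta(\cX,\cY)+1/n.
\end{equation}

We remove the edge noise by least squares, as in~\cite{GLZ,KTV}.

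\begin{lemma}\label{lem:ls}
Let $G_1,\dots,G_N$ be graphs on $n\ge2$ vertices with independent edges, and let $P_j$ be the matrix of edge probabilities of $G_j$. Let $\mathcal V$ be a finite set of $N$-tuples of symmetric matrices with entries in $[0,1]$. Let $(\widehat\Theta_j)\in\mathcal V$ be a least squares fit to the entries of $(G_j)$ above the diagonal. For any $(\Theta_j)\in\mathcal V$, let $a$ be the root mean square of the entries of $(P_j-\Theta_j)$ above the diagonal. Then
\[
\E\,\frac1N\sum_j|\widehat\Theta_j-\Theta_j|_1\le2a+2\sqrt{\frac{\log|\mathcal V|}{Nn^2}}+\frac1n .
\]
\end{lemma}

\begin{proof}
View all tuples as vectors of length $m=N\binom n2$. Optimality gives $\|\widehat\Theta-\Theta\|_2^2\le2\langle G-\Theta,\widehat\Theta-\Theta\rangle$. Hence $\|\widehat\Theta-\Theta\|_2\le2a\sqrt m+2\max_w\langle G-P,w\rangle$, where $w$ ranges over at most $|\mathcal V|$ fixed vectors of norm at most one. By Hoeffding's lemma, the maximum has mean at most $\sqrt{\log|\mathcal V|/2}$. Cauchy--Schwarz gives the first two terms, and the diagonal contributes at most $1/n$.
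\end{proof}

\section{Synchronizing Alignments of Samples}\label{sec:sync}

\subsection{The Synchronization Theorem}

Fix networks $\cX=(X,\mu,A)$ and $\cY=(Y,\nu,B)$.

\begin{theorem}\label{thm:sync}
Let $\mathbf x\sim\mu^{\otimes n}$ and $\mathbf y\sim\nu^{\otimes n}$ have any joint law, and let $\hat\mu,\hat\nu$ be their empirical measures. If $\PP\big(\delta(\cX_{\hat\mu},\cY_{\hat\nu})\le\varepsilon\big)\ge1/4$, then for every integer $t\ge1$,
\[
\delta(\cX,\cY)\le C^{t^2}\Big(\varepsilon+n^{1/t}\,\frac{\log k}{\sqrt n}\Big).
\]
\end{theorem}

For $t=\lceil(\log n)^{1/3}\rceil$, both $C^{t^2}$ and $n^{1/t}$ are $\exp(O(\log^{2/3}n))=n^{o(1)}$. The theorem gives a converse to \eqref{eq:easy}.

\begin{corollary}\label{cor:converse}
For every integer $t\ge1$, we have $\delta(\cX,\cY)\le C^{t^2}\big(\D_n(\cX,\cY)+n^{1/t}\log k/\sqrt n\big)$.
\end{corollary}

\begin{proof}
A coupling of two pushforward measures lifts to a coupling of the original measures~\cite[Sec.~4.3]{GMNW}. Here we couple the two matrices optimally, and draw $\mathbf x$ and $\mathbf y$ from their conditional laws given their respective matrices. Then $\E\,\delta(\cX_{\hat\mu},\cY_{\hat\nu})\le\D_n(\cX,\cY)$. By Markov's inequality, Theorem~\ref{thm:sync} applies with $\varepsilon=2\D_n(\cX,\cY)$.
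\end{proof}

To prove the theorem, we sort the possible alignments into a few classes and average the samples within each class. The fewer classes there are, the closer these averages are to $\mu$ and $\nu$. The next two subsections construct the classes.

\subsection{Coarse Descriptions of Alignments}

The first construction is a form of exhaustive sampling, as in~\cite{AFK,AIM}. It does not use the symmetry of $A$ or $B$.

\begin{lemma}\label{lem:cells}
For $0<r\le1$, the probability measures on $X\times Y$ can be partitioned into at most $\exp(38\log^2k/r)$ sets, called \textbf{$r$-cells}, such that
\[
c(z,\pi')\le4c(z,\pi)+r
\]
for all $z\in X\times Y$ and all $\pi,\pi'$ in the same cell.
\end{lemma}

\begin{proof}
A random variable $\zeta\in[0,1]$ satisfies
\begin{equation}\label{eq:mgf}
\E e^{\zeta}\le e^{2\E\zeta},\qquad\E e^{-\zeta}\le e^{-\E\zeta/2}.
\end{equation}
Let $\tau$ be the empirical measure of $m=\lceil18\log k/r\rceil$ independent draws from $\pi$. For fixed $z$, \eqref{eq:mgf} shows that each of the inequalities
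\[
c(z,\tau)\le2c(z,\pi)+r/3,\qquad c(z,\pi)\le2c(z,\tau)+r/3
\]
fails with probability at most $e^{-mr/6}\le k^{-3}$. Since $2k^2<k^3$, some $\tau$ satisfies both for every $z$. Assign one such $\tau$ to each $\pi$, and take the fibers of this assignment as the cells. There are at most $k^{2m}$ of them, and the two inequalities combine to give the claim.
\end{proof}

\subsection{Amplifying Approximate Automorphisms}

\begin{defn}[Approximate Isomorphisms]
Let $\cS(\cX;\eta,\varepsilon)$ be the set of Markov kernels $S$ from $X$ to $Y$ such that $h(\mu S,\nu)\le\eta$ and $\dis(\mu\otimes S)\le\varepsilon$. The target is always $\cY$, so $\cS(\cY;\eta,\varepsilon)$ consists of approximate automorphisms of $\cY$.
\end{defn}

Apart from errors of order $\varepsilon+\eta^2$, the $r$-cell of $\mu\otimes S$ determines $\mu S$ to accuracy $O(r)$. The next result improves this to almost $\eta\sqrt r$, using only a few more cells.

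\begin{prop}\label{prop:cover}
Let $t\ge1$ be an integer, $0<r\le1$ and $\eta>0$. Then $\cS(\cX;\eta,\varepsilon)$ can be partitioned into at most $\exp(76\,t\log^2k/r)$ classes such that
\[
\|\alpha S-\alpha\widetilde S\|\le C^t\big(\varepsilon+\eta^2+\eta^{1-1/t}\sqrt r\big)
\]
whenever $S,\widetilde S$ lie in the same class and $h(\alpha,\mu)\le\eta$.
\end{prop}

Two kernels in one cell differ by an approximate automorphism close to the identity. Its $K$-th power moves the measure about $K$ times as far, so the cell of that power gives finer information. Measuring an element near the identity through its powers is a familiar idea from Hilbert's fifth problem~\cite{Gleason}. The proof uses the following version for Markov kernels.

\begin{lemma}\label{lem:power}
Let $S,T\in\cS(\cX;\eta,\varepsilon)$, with $\mu\otimes S$ and $\mu\otimes T$ in the same $r$-cell. Put $\rho=r+\varepsilon+\eta^2$.
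\begin{enumerate}
\item[(a)] We have $\|\mu S-\mu T\|\le10\rho$. If $h(\alpha,\mu)\le\eta$, then $\|\alpha S-\alpha T\|\le\|\mu S-\mu T\|+8\eta\sqrt\rho$.
\item[(b)] For every integer $K\ge1$, there is $S'\in\cS\big(\cY;\,2K\eta,\,24K(\varepsilon+K^2\eta^2)\big)$ such that
\[
\Big\|(\mu S-\mu T)-\frac{\nu S'-\nu}{K}\Big\|\le C\eta\sqrt{K\rho+K^3\eta^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $x\sim\mu$. Given $x$, draw $y\sim S(x,\cdot)$ and $w\sim T(x,\cdot)$ independently. Let $(x',y',w')$ be an independent copy of $(x,y,w)$, and let $\beta=\mu T$ be the law of $w$.

(a) By the triangle inequality and Lemma~\ref{lem:cells},
\[
\E\,d_\beta(y,w)\le\E|B(y,w')-A(x,x')|+\E|A(x,x')-B(w,w')|\le(4\varepsilon+r)+\varepsilon .
\]
Lemma~\ref{lem:change}(i) gives $d\le2d_\beta+2\eta^2$, so $\E\,d(y,w)\le10\rho$. This proves the first claim. Let $g(x)=\E[d(y,w)\mid x]$, computed from $S(x,\cdot)$ and $T(x,\cdot)$ for every $x\in X$. Every $1$-Lipschitz $f$ satisfies $|Sf-Tf|\le g$. Hence, by Lemma~\ref{lem:change}(ii),
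\[
\|(\alpha-\mu)(S-T)\|\le\textstyle\sum|\alpha-\mu|\,g\le2\eta\sqrt{10\rho}+\eta^2\le8\eta\sqrt\rho .
\]

(b) Let $R(w,\cdot)$ be the conditional law of $y$ given $w$, defined arbitrarily where $\beta(w)=0$. We take $S'=R^K$. By construction $\beta R=\mu S$. Comparing both $B(w,w')$ and $B(y,y')$ with $A(x,x')$ gives $\dis(\beta\otimes R)\le2\varepsilon$.

Put $\nu_j=\nu R^j$. We have $h(\nu R,\nu)\le h(\nu R,\beta R)+h(\mu S,\nu)\le2\eta$. Contraction and the triangle inequality then give $h(\nu_j,\nu)\le2j\eta$, so that $h(\nu_j,\beta)\le2K\eta$ for $j<K$. Run two independent chains with kernel $R$, started from $\nu$. Telescoping along them and using Lemma~\ref{lem:change}(iii),
\[
\dis(\nu\otimes R^K)\le\sum_{j<K}\dis(\nu_j\otimes R)\le K(8\varepsilon+24K^2\eta^2).
\]
Thus $S'$ lies in the stated set.

Let $g_j(u)=\sum_vR^j(u,v)\,d(u,v)$. We showed in (a) that $\beta(g_1)\le10\rho$. For $j\le K$, the triangle inequality for $d$ and Lemma~\ref{lem:change}(i) give
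\[
\nu(g_j)\le\sum_{i<j}\nu_i(g_1)\le20(K\rho+K^3\eta^2)=:\sigma .
\]
If $h(\gamma,\nu)\le2\eta$, Lemma~\ref{lem:change}(ii) now yields
\begin{equation}\label{eq:additive}
\|(\gamma-\nu)R^j-(\gamma-\nu)\|\le\textstyle\sum|\gamma-\nu|\,g_j\le4\eta\sqrt\sigma+4\eta^2\le8\eta\sqrt\sigma .
\end{equation}
We apply \eqref{eq:additive} twice. Taking $\gamma=\beta$ and $j=1$ shows that $\mu S-\mu T$ is within $8\eta\sqrt\sigma$ of $\nu R-\nu$. Taking $\gamma=\nu R$ and averaging over $0\le j<K$ shows the same for
\[
\frac{\nu R^K-\nu}{K}=\frac1K\sum_{j<K}(\nu R-\nu)R^j .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
If $r\le\eta^2$, the cells themselves suffice, by Lemma~\ref{lem:power}(a). Otherwise, put $K=\lceil(\sqrt r/\eta)^{1/t}\rceil$ and $J=K^t$. Then $K\le2\eta^{-1/t}$ and $\sqrt r/\eta\le J\le2^t\sqrt r/\eta$, so
\[
\theta:=r/J+\varepsilon+KJ\eta^2\le\varepsilon+C^t\eta^{1-1/t}\sqrt r .
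\]
Starting from $\eta_0=\eta$ and $\varepsilon_0=\varepsilon$, define
\[
\eta_{i+1}=2K\eta_i,\qquad\varepsilon_{i+1}=24K(\varepsilon_i+K^2\eta_i^2),\qquad\rho_i=r+\varepsilon_i+\eta_i^2 .
\]
By induction, $\eta_i=(2K)^i\eta$ and $\varepsilon_i\le(48K)^i(\varepsilon+K^{i+1}\eta^2)$. Consequently,
\begin{equation}\label{eq:params}
\rho_t\le C^tJ\theta,\qquad K\rho_i+K^3\eta_i^2\le C^tKJ\theta\quad(i<t).
\end{equation}

Let $\cS_0=\cS(\cX;\eta,\varepsilon)$, with source measure $\mu_0=\mu$. For $1\le i\le t$, let $\cS_i=\cS(\cY;\eta_i,\varepsilon_i)$, with source measure $\mu_i=\nu$. Partition $\cS_i$ according to the $r$-cell of $\mu_i\otimes S$, and fix a representative of each part.

Given $S\in\cS_0$, set $S_0=S$. Let $T_i$ be the representative of the part containing $S_i$. For $i<t$, let $S_{i+1}\in\cS_{i+1}$ be the kernel that Lemma~\ref{lem:power}(b) assigns to $(S_i,T_i)$. We classify $S$ by the sequence $(T_0,\dots,T_t)$. This gives at most $\exp(38(t+1)\log^2k/r)$ classes.

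Let $S,\widetilde S$ lie in one class, and put $\Delta_i=\|\mu_iS_i-\mu_i\widetilde S_i\|$. Their representatives agree, so Lemma~\ref{lem:power} gives
\[
\Delta_t\le10\rho_t,\qquad\Delta_i\le\Delta_{i+1}/K+C\eta_i\sqrt{K\rho_i+K^3\eta_i^2}\quad(i<t).
\]
Unrolling the recursion and using \eqref{eq:params} together with $KJ\eta^2\le\theta$,
\[
\Delta_0\le10\rho_t/J+C^t\eta\sqrt{KJ\theta}\le C^t\theta .
\]
Finally, by Lemma~\ref{lem:power}(a), replacing $\mu$ by $\alpha$ costs at most $8\eta\sqrt{\rho_0}\lesssim\eta\sqrt r+\varepsilon+\eta^2$.
\end{proof}

\subsection{Merging Events}

We now apply Proposition~\ref{prop:cover} repeatedly. Each round reduces the number of classes. This reduces $\eta$, which in turn permits a larger $r$ in the next round.

\begin{proof}[Proof of Theorem~\ref{thm:sync}]
Put $s=\log k/\sqrt n$. We may assume $s\le1$, since $\delta\le1$. For an event $E$ of positive probability, let $\mu_E=\E[\hat\mu\mid E]$ and $\nu_E=\E[\hat\nu\mid E]$. The law of $\mathbf x$ given $E$ has relative entropy at most $\log(1/\PP(E))$ with respect to $\mu^{\otimes n}$, and likewise for $\mathbf y$. Superadditivity and convexity of relative entropy give, as in~\cite{Csiszar},
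\begin{equation}\label{eq:csiszar}
h(\mu_E,\mu)^2,\ h(\nu_E,\nu)^2\ \le\ \frac1n\log\frac1{\PP(E)} .
\end{equation}
For $0\le j\le t$, define
\[
r_j=\min(1,sn^{j/t}),\qquad H_j=\frac{76\,t\log^2k}{r_j},\qquad\eta_j^2=\frac{2H_j}n=\frac{152\,t\,s^2}{r_j}.
\]
We have $r_0=s$, $r_t=1$, $r_{j+1}\le n^{1/t}r_j$ and $\eta_j\ge n^{-1/2}$. Hence
\begin{equation}\label{eq:scales}
\eta_j^2\le152\,t\,s,\qquad\eta_j^{1-1/t}\sqrt{r_{j+1}}\le\sqrt{152\,t}\;n^{1/t}s .
\end{equation}
We construct families $\mathcal E_j$ of at most $e^{H_j}$ disjoint events, of total probability at least $2^{-j-2}$, and numbers $\varepsilon_j$ such that
\[
\delta(\cX_{\mu_E},\cY_{\nu_E})\le\varepsilon_j\qquad\text{for all }E\in\mathcal E_j .
\]

\emph{The first family.} Choose an optimal coupling $\hat\pi$ for $\delta(\cX_{\hat\mu},\cY_{\hat\nu})$, as a function of the samples. Split the event $\{\dis(\hat\pi)\le\varepsilon\}$ according to the $r_0$-cell of $\hat\pi$, and let $\mathcal E_0$ consist of the parts of positive probability. For $E\in\mathcal E_0$, the measure $\E[\hat\pi\mid E]$ couples $\mu_E$ and $\nu_E$. Its distortion is an average of quantities $\sum_z\pi(z)c(z,\pi')$, where $\pi,\pi'$ lie in one cell and $\dis(\pi)\le\varepsilon$. So we may take $\varepsilon_0=4\varepsilon+s$.

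\emph{From $\mathcal E_j$ to $\mathcal E_{j+1}$.} Discard the events of probability less than $2^{-j-3}e^{-H_j}$. The others have total probability at least $2^{-j-3}$. By \eqref{eq:csiszar}, each of them, and each union $E$ of them, satisfies
\begin{equation}\label{eq:near}
h(\mu_E,\mu)\le\eta_j,\qquad h(\nu_E,\nu)\le\eta_j .
\end{equation}
For each remaining event $E$, write an optimal coupling of $\mu_E$ and $\nu_E$ as $\mu_E\otimes S_E$. By \eqref{eq:near} and Lemma~\ref{lem:change}(iii),
\[
S_E\in\cS(\cX;\,2\eta_j,\,4\varepsilon_j+6\eta_j^2).
\]
Partition this set by Proposition~\ref{prop:cover} with $r=r_{j+1}$. Form $\mathcal E_{j+1}$ by merging the events whose kernels lie in the same class. It has at most $e^{H_{j+1}}$ members.

Let $F\in\mathcal E_{j+1}$, and let $S$ be the kernel of one of its parts. By Proposition~\ref{prop:cover} and \eqref{eq:scales}, every part $E$ of $F$ satisfies
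\[
\|\nu_E-\mu_ES\|=\|\mu_ES_E-\mu_ES\|\le C^t(\varepsilon_j+n^{1/t}s).
\]
The pair $(\mu_F,\nu_F)$ is a convex combination of the pairs $(\mu_E,\nu_E)$, so the same bound holds for $\|\nu_F-\mu_FS\|$. Moreover, $h(\mu_FS,\nu)\le3\eta_j$. Parts (iii) and (iv) of Lemma~\ref{lem:change} now give
\[
\delta(\cX_{\mu_F},\cY_{\nu_F})\le\dis(\mu_F\otimes S)+\delta(\cY_{\mu_FS},\cY_{\nu_F})\le C^t(\varepsilon_j+n^{1/t}s)=:\varepsilon_{j+1}.
\]

\emph{Conclusion.} After $t$ rounds, $\varepsilon_t\le C^{t^2}(\varepsilon+n^{1/t}s)$. Some $E\in\mathcal E_t$ has probability at least $2^{-t-2}e^{-H_t}$, and therefore satisfies \eqref{eq:near} with $\eta_t=\sqrt{152\,t}\,s$. By \eqref{eq:tv} and the triangle inequality, $\delta(\cX,\cY)\le\varepsilon_t+4\eta_t$.
\end{proof}

\begin{remark}[The Role of Amplification]
Using only the first family, at a general resolution $r$, gives $\delta(\cX,\cY)\lesssim\varepsilon+r+\log k/\sqrt{rn}$. The best choice of $r$ yields $\varepsilon+(\log^2k/n)^{1/3}$. The improvement to the exponent $1/2$ comes from Proposition~\ref{prop:cover}.
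\end{remark}

\section{Distinguishing and Learning Block Models}\label{sec:stat}

\subsection{Distinguishing Two Models from One Graph}

Let $P^n_W$ be the law of the $n$-vertex graph generated by $W$. The largest distance between two models that one graph fails to separate is
\[
\Delta(n,k)=\sup\big\{\delta_1(W,W'):\ W,W'\in\mathcal W_k,\ \TV(P^n_W,P^n_{W'})\le1/2\big\}.
\]

\begin{theorem}\label{thm:test}
For all $n\ge2$, $k\ge3$ and integers $t\ge1$,
\[
\min\Big(1,\frac{\log k}{\sqrt n}\Big)\lesssim\Delta(n,k)\le C^{t^2}n^{1/t}\,\frac{\log k}{\sqrt n}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Represent the models by networks $\cX$ and $\cY$. Couple the two graphs, together with their block labels $\mathbf x$ and $\mathbf y$, so that the graphs are equal with probability at least $1/2$. Apply the same least squares rule to each graph, over the at most $2k^n$ matrices of the form $A[\cdot]$ or $B[\cdot]$. By Lemma~\ref{lem:ls} and Markov's inequality, the first fit is within $C\sqrt{\log k/n}$ of $A[\mathbf x]$ with probability at least $7/8$. The same holds for the second fit and $B[\mathbf y]$. Thus $|A[\mathbf x]-B[\mathbf y]|_1\lesssim\sqrt{\log k/n}$ with probability at least $1/4$, and Theorem~\ref{thm:sync} applies.

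\emph{Lower bound.} Let $X=\F_2^b\times\F_2^b\times\F_2$, with $q=|X|\le k$, and define
\[
Q\big((v,w,e),(v',w',e')\big)=(-1)^{v\cdot w'+w\cdot v'+ee'},\qquad A=(1+Q)/2 .
\]
The matrix $Q$ is symmetric and satisfies $Q^2=qI$. Each $\sigma\in\mathrm{GL}_b(\F_2)$ preserves it, acting by $(v,w,e)\mapsto(\sigma v,\sigma^{-\top}w,e)$. Let $\mu$ be uniform on $X$. For $\varepsilon\le1/2$ and $f:\F_2^b\to\{\pm1\}$, let
\[
\nu_f(v,w,e)=\big(1+\varepsilon(-1)^ef(v)\big)/q .
\]

A coupling $\pi$ of $\mu$ and $\nu_f$ has entries at most $1/q$. Half of its columns sum to $(1+\varepsilon)/q$, and so have squared norm at most $(1+\varepsilon^2)/q^2$. The others have squared norm at most $(1-\varepsilon)^2/q^2$. Therefore
\[
\dis(\pi)=\tfrac12\big(1-\langle\pi,Q\pi Q\rangle\big)\ge\tfrac12\big(1-q\|\pi\|_{\mathrm F}^2\big)\ge\tfrac12(\varepsilon-\varepsilon^2)\ge\varepsilon/4 .
\]

The graph generated by $(X,\nu_f,A)$ has the same law if its labels are drawn from the mixture $\E_\sigma\nu_{f\circ\sigma}^{\otimes n}$, with $\sigma$ uniform. Put $\lambda=n\varepsilon^2$. The $\chi^2$ divergence of this mixture from $\mu^{\otimes n}$ satisfies
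\[
1+\chi_f^2=\E_\sigma\Big(1+\varepsilon^22^{-b}\sum_vf(v)f(\sigma v)\Big)^n\le\E_\sigma\exp\Big(\lambda2^{-b}\sum_vf(v)f(\sigma v)\Big).
\]
Now choose $f$ uniformly at random. The fixed points of $\sigma$ contribute $\lambda2^{-\operatorname{rank}(\sigma-I)}$ to the exponent. The other points split into three sets, within each of which the pairs $\{v,\sigma v\}$ are disjoint. By H\"older's inequality, they contribute a factor of at most $\exp(\frac32\lambda^22^{-b})$ in expectation. There are at most $2^{b^2/2}$ matrices of rank at most $b/4$, and $|\mathrm{GL}_b(\F_2)|\ge2^{b^2}/4$. Hence
\[
1+\E_f\chi_f^2\le\exp\big(\tfrac32\lambda^22^{-b}\big)\Big(\exp(\lambda2^{-b/4})+4\cdot2^{-b^2/2}e^\lambda\Big).
\]
If $\lambda\le b^2/4$ and $b$ exceeds an absolute constant, the right side is at most $2$. Some $f$ then has $\chi_f^2\le1$, so the two graph laws are within $1/2$ in total variation.

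For large $k$, take the largest admissible $b$, which is of order $\log k$. For bounded $k$, take $b=0$ and $\lambda\le\log2$, so that $\chi_f^2\le e^\lambda-1\le1$. In both cases we may choose $\varepsilon$ of order $\min(1,\log k/\sqrt n)$.
\end{proof}

\subsection{An Estimator for Many Graphs}

For a graphon $W$, let $a_k(W)=\inf_{W'\in\mathcal W_k}\|W-W'\|_{L^2}$.

\begin{theorem}\label{thm:upper}
For $3\le k\le n$ and $N\ge1$, there is an estimator $\widehat W\in\mathcal W_k$ such that, for every graphon $W$ and every integer $t\ge1$,
\[
\E\,\delta_1(\widehat W,W)\le C^{t^2}\Big(a_k(W)+\sqrt{\frac{k\log n}{Nn}}+n^{1/t}\,\frac{\log n}{\sqrt n}\Big).
\]
\end{theorem}

Corollary~\ref{cor:converse} lets us select from a list $\cL$ of models with error about $\sqrt{\log|\cL|/(Nn)}$. A net of $\mathcal W_k$ has logarithmic size at least of order $k^2$, which is too large. We therefore first use the data to build a list of logarithmic size $O(k\log n)$.

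\subsubsection{Setup and Denoising.}
We may assume that $n$ is large. Three disjoint sets of $\lfloor n/3\rfloor$ vertices in each graph give three independent batches of $N$ graphs. We rename $\lfloor n/3\rfloor$ as $n$, so that now $k\le5n$. Put
\[
s_0=\sqrt{\frac{k\log n}{Nn}}+\frac{\log n}{\sqrt n},\qquad s=s_0+a_k(W).
\]
We may assume $s_0\le1$.

Fix a $k$-step graphon within $a_k(W)+2/n$ of $W$ in $L^2$, with values in $\frac1n\mathbb Z$, and let $\cX=([k],\mu,A)$ be its network. Within a batch, let $\mathbf x_j\sim\mu^{\otimes n}$ record the steps that contain the latent positions of graph $j$, and put $\Theta_j=A[\mathbf x_j]$.

In each batch, fit by least squares a symmetric $k\times k$ matrix $\widehat B$ with entries in $[0,1]\cap\frac1n\mathbb Z$, together with labels $\mathbf z_j\in[k]^n$. Put $\widehat\Theta_j=\widehat B[\mathbf z_j]$. Here $\log|\mathcal V|\le k^2\log(n+1)+Nn\log k$. Applying Lemma~\ref{lem:ls} conditionally on the latent positions gives
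\begin{equation}\label{eq:err}
\E\,\err\lesssim s,\qquad\text{where}\quad\err=\frac1N\sum_j|\widehat\Theta_j-\Theta_j|_1 .
\end{equation}
The fitted labels need not be consistent from one graph to another, so $\widehat B$ need not be close to a relabeling of $A$.

\subsubsection{A Long List of Matrices.}
Let $\widehat B$ come from the first batch, and put $m=\min(N,\lceil1/s_0\rceil)$. Let $\cL_1$ consist of the matrices
\[
B(x,x')=\frac{\sum_{j\le m}\alpha_j(x)\alpha_j(x')\,\widehat B(u_j(x),v_j(x'))}{\sum_{j\le m}\alpha_j(x)\alpha_j(x')},
\]
with $0/0=0$. Here the $\alpha_j$ range over probability vectors on $[k]$ with entries in $\frac1n\mathbb Z$, and $u_j,v_j$ range over maps $[k]\to[k]$. These matrices need not be symmetric. We have
\begin{equation}\label{eq:L1}
\log|\cL_1|\lesssim\frac{k\log n}{s_0}\le Nn\,s_0 .
\end{equation}

\begin{lemma}\label{lem:list}
$\E\min_{B\in\cL_1}\mu^{\otimes2}(|B-A|)\lesssim s$.
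\end{lemma}

\begin{proof}
Select $m$ of the $N$ graphs uniformly at random, and number them $1,\dots,m$. Let $\alpha_j$ be the empirical measure of $\mathbf x_j$. When $\alpha_j(x)>0$, pick two independent uniform vertices of graph $j$ with true label $x$, and let $u_j(x),v_j(x)$ be their fitted labels. Make these choices independently for all $j$ and $x$, and define the other values arbitrarily. Let $B\in\cL_1$ be the resulting matrix, and put $M=\frac1m\sum_j\alpha_j^{\otimes2}$. The triangle inequality gives $\E\,M(|B-A|)\le\E\,\err$. By Lemma~\ref{lem:change}(i) and \eqref{eq:err}, it remains to show that $\E\,h(M,\mu^{\otimes2})^2\lesssim s_0$.

Let $M'$ be the empirical law of the labels of ordered pairs of distinct vertices in the selected graphs. The measure $M$ is a mixture that gives $M'$ the weight $1-1/n$, so $h(M,\mu^{\otimes2})^2\le h(M',\mu^{\otimes2})^2+2/n$. We have $\E M'=\mu^{\otimes2}$. Counting pairs that share two vertices or one vertex,
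\[
\operatorname{Var}M'(x,x')\le\mu(x)\mu(x')\,\frac{2+4n(\mu(x)+\mu(x'))}{mn(n-1)} .
\]
Bounding $h^2$ by $\chi^2$, we obtain
\[
\E\,h(M',\mu^{\otimes2})^2\le\frac{2k^2+8nk}{mn(n-1)}\lesssim\frac{k}{mn}\lesssim\frac{k}{Nn}+s_0\le2s_0 .\qedhere
\]
\end{proof}

\subsubsection{Selecting One Matrix.}
For an $n\times n$ matrix $\Theta$ and $B\in\cL_1$, define
\[
\fit(\Theta,B)=\min_{\mathbf z\in[k]^n}|\Theta-B[\mathbf z]|_1,\qquad
\kappa(B)=\min_{u,v:[k]\to[k]}\sum_{x,x'}\mu(x)\mu(x')\,|A(x,x')-B(u(x),v(x'))| .
\]
Using the second batch, let $B_1\in\cL_1$ minimize $\sum_j\fit(\widehat\Theta_j,B)$. The next proof adapts the two rounds of best responses in~\cite{AIM}.

\begin{lemma}\label{lem:select}
$\E\,\kappa(B_1)\lesssim s$.
\end{lemma}

\begin{proof}
Condition on the first batch and fix $B\in\cL_1$. In each $s_0$-cell for the pair $(A,B)$, fix a measure $\pi^\circ$, and let $u(x)$ minimize $c((x,\cdot),\pi^\circ)$. For each of these maps $u$, and all $x',b\in[k]$, define
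\[
g_{u,x',b}(x)=|A(x,x')-B(u(x),b)|,\qquad g_u(x')=\min_b\mu(g_{u,x',b}).
\]
Then $\mu(g_u)\ge\kappa(B)$. The family $\mathcal G_B$ of all these functions does not depend on the second batch, and
\[
\log(1+|\mathcal G_B|)\lesssim\frac{\log^2k}{s_0}\lesssim ns_0 .
\]
Let $\hat\mu_j$ be the empirical measure of $\mathbf x_j$, and put
\[
Z_{B,j}=\max_{g\in\mathcal G_B}\big(\tfrac12\mu(g)-\hat\mu_j(g)\big)_+ .
\]
By \eqref{eq:mgf}, $\E\exp(nZ_{B,j})\le1+|\mathcal G_B|$. Independence over $j$, Jensen's inequality and \eqref{eq:L1} give
\begin{equation}\label{eq:Z}
\E\max_{B\in\cL_1}\frac1N\sum_jZ_{B,j}\le\frac{\log|\cL_1|+N\max_B\log(1+|\mathcal G_B|)}{Nn}\lesssim s_0 .
\end{equation}

Fix $j$, write $\mathbf x_j=(x_i)$, and let $(z_i)$ attain $\fit(\Theta_j,B)$. Let $\hat\pi$ be the empirical measure of the pairs $(x_i,z_i)$, and let $u$ be the map of its cell. Two applications of Lemma~\ref{lem:cells} give
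\[
c((x_i,u(x_i)),\hat\pi)\le16\,c((x_i,z_i),\hat\pi)+5s_0 .
\]
Averaging over $i$,
\[
16\fit(\Theta_j,B)+5s_0\ge\frac1n\sum_{i'}\hat\mu_j(g_{u,x_{i'},z_{i'}})\ge\tfrac12\hat\mu_j(g_u)-Z_{B,j}\ge\tfrac14\kappa(B)-\tfrac32Z_{B,j}.
\]
This holds for all $B$ and $j$. By \eqref{eq:Z}, it therefore suffices to bound the mean of $\frac1N\sum_j\fit(\Theta_j,B_1)$.

Let $B^*$ attain the minimum in Lemma~\ref{lem:list}. Since $\fit$ is $1$-Lipschitz in $\Theta$, the definition of $B_1$ gives
\[
\frac1N\sum_j\fit(\Theta_j,B_1)\le\frac1N\sum_j|\Theta_j-B^*[\mathbf x_j]|_1+2\err .
\]
The first term on the right has conditional mean at most $\mu^{\otimes2}(|B^*-A|)+1/n$. Lemma~\ref{lem:list} and \eqref{eq:err} complete the proof.
\end{proof}

\subsubsection{Selecting the Model.}
The last step is a minimum distance estimate in the sense of Yatracos~\cite{Yatracos}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
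Let $\cL_2$ consist of the networks on $[k]$ whose weights lie in $n^{-2}\mathbb Z$ and whose matrix is
\[
\tfrac12\big(B_1(u(x),v(x'))+B_1(u(x'),v(x))\big)
\]
for some $u,v:[k]\to[k]$. Then $\log|\cL_2|\lesssim k\log n$. By the symmetry of $A$ and \eqref{eq:tv}, some $\cY^*\in\cL_2$ satisfies $\delta(\cX,\cY^*)\le\kappa(B_1)+k/n^2$. Lemma~\ref{lem:select} gives $\E\,\delta(\cX,\cY^*)\lesssim s$.

Write $\E_\cY F$ for the mean of $F$ on the sampled $n\times n$ matrix of $\cY$. For each pair $\cY,\cY'\in\cL_2$, Kantorovich duality provides a function $F$ on $[0,1]^{n\times n}$ that is $1$-Lipschitz for $|\cdot|_1$ and satisfies $\E_\cY F-\E_{\cY'}F=\D_n(\cY,\cY')$. Using the third batch, let $\widehat W\in\cL_2$ minimize
\[
\Gamma(\cY)=\max_F\Big|\frac1N\sum_jF(\widehat\Theta_j)-\E_\cY F\Big|,
\]
where $F$ ranges over these functions. Then $\D_n(\widehat W,\cY^*)\le2\Gamma(\cY^*)$, and
\[
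\Gamma(\cY^*)\le\err+\max_F\Big|\frac1N\sum_jF(\Theta_j)-\E_\cX F\Big|+\D_n(\cX,\cY^*).
\]
Changing one of the $Nn$ independent labels changes $\frac1N\sum_jF(\Theta_j)$ by at most $2/(Nn)$. By the bounded differences inequality, applied conditionally on the first two batches, the middle term has mean $O(\sqrt{k\log n/(Nn)})$. Together with \eqref{eq:easy} and \eqref{eq:err}, this gives $\E\,\D_n(\widehat W,\cY^*)\lesssim s$.

Corollary~\ref{cor:converse} now bounds $\E\,\delta(\widehat W,\cY^*)$ by $C^{t^2}(s+n^{1/t}\log k/\sqrt n)$. The theorem follows from the triangle inequality through $\cY^*$ and $\cX$.
\end{proof}

\subsection{Lower Bound and the Minimax Rate}

\begin{theorem}\label{thm:lower}
For $3\le k\le n$ and $N\ge1$,
\[
R_2(N,n,k)\gtrsim\sqrt{\frac{k}{Nn}}+\frac{N^{-1/k}}{\sqrt n\,\log^{3/2}(eN)} .
\]
\end{theorem}

\begin{proof}
The $N$ graphs can be obtained as disjoint induced subgraphs of one graph on $Nn$ vertices. Hence $R_2(N,n,k)\ge R_2(1,Nn,k)$. The first term follows from~\cite[Proposition~3.4]{KTV}, which gives $R_2(1,n',k)\gtrsim\sqrt{(k-1)/n'}$ for $2\le k\le n'$.

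For the second term, we match moments as in multi-reference alignment~\cite{BNR}. Put
\[
m=\min(k,\lceil3+\log N\rceil),\qquad\varepsilon=N^{-1/m}\sqrt{m/(en)}\le e^{-1/2}.
\]
Let $\cX^\theta$ be the network on $\mathbb Z/m\mathbb Z$ whose matrix is the identity and whose weights are
\[
\mu_\theta(a)=\big(1+\varepsilon\cos(2\pi a/m-\theta)\big)/m .
\]
We compare $\theta=0$ with $\theta=\pi/m$.

\emph{Distance.} For a coupling $\gamma$ of the two weight vectors,
\[
c((a,b),\gamma)=\mu_0(a)+\mu_{\pi/m}(b)-2\gamma(a,b)\ge|\mu_0(a)-\mu_{\pi/m}(b)|=\frac\varepsilon m|\cos\phi-\cos\psi| .
\]
Here $\phi,\psi\in[0,\pi]$ are an even and an odd multiple of $\pi/m$, and $\sin\phi=|\sin(2\pi a/m)|$. By concavity of the sine,
\[
|\cos\phi-\cos\psi|=2\sin\frac{\phi+\psi}2\,\sin\frac{|\phi-\psi|}2\ge\frac{\sin\phi}m\ge\frac{\sin^2(2\pi a/m)}m .
\]
Averaging gives $\dis(\gamma)\ge\varepsilon(1-\varepsilon)/(2m^2)$. The matrices take only the values $0$ and $1$, so $\delta_2^2=\delta_1\ge\varepsilon/(6m^2)$ for this pair.

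\emph{Total variation.} The graph does not change when all labels are shifted by the same amount. Let $\ell_\theta$ be the density of $\mu_\theta^{\otimes n}$ with respect to the uniform measure, and let $L_\theta$ be its average over the $m$ shifts. Since $m\ge3$,
\[
\langle\ell_\theta,\ell_{\theta'}\rangle=\Big(1+\frac{\varepsilon^2}2\cos(\theta-\theta')\Big)^n=:\sum_jg_je^{\mathrm ij(\theta-\theta')} .
\]
Averaging over shifts keeps only the frequencies divisible by $m$. The Fourier coefficients of $\cos^l$ are nonnegative, sum to one, and vanish for $|j|>l$. Therefore
\[
\|L_0-L_{\pi/m}\|_2^2\le4\sum_{|j|\ge m}g_j\le4\sum_{l\ge m}\binom nl\Big(\frac{\varepsilon^2}2\Big)^l\le4\sum_{l\ge m}\Big(\frac{N^{-2/m}}2\Big)^l\le\frac1{N^2}.
\]
The laws of one graph are thus within $1/(2N)$ in total variation, and the laws of $N$ graphs are within $1/2$. Le Cam's two-point bound gives
\[
R_2(N,n,k)\gtrsim\varepsilon/m^2\gtrsim N^{-1/m}m^{-3/2}n^{-1/2}.
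\]
Finally, $m\lesssim\log(eN)$ and $N^{-1/m}\ge N^{-1/k}/e$.
\end{proof}

\begin{corollary}\label{cor:rate}
Let $p\in[1,2]$, $3\le k\le n$ and $n\to\infty$. Suppose either that $k\to\infty$ and $N\le n^{O(1)}$, or that $\log N\le\min(k,n^{o(1)})$. Then
\[
R_p(N,n,k)=n^{o(1)}\Big(\sqrt{\frac k{Nn}}+\frac1{\sqrt n}\Big).
\]
\end{corollary}

\begin{proof}
Graphons take values in $[0,1]$, so $\delta_2^2\le\delta_p^p\le\delta_1$. Apply Theorem~\ref{thm:upper} with $t=\lceil(\log n)^{1/3}\rceil$, and Theorem~\ref{thm:lower}. Under either hypothesis, $N^{-1/k}\log^{-3/2}(eN)=n^{-o(1)}$.
\end{proof}

\subsection{Discussion, Limitations, and Future Work}

Corollary~\ref{cor:rate} settles the polynomial order of the minimax risk, but not its exact order. If $N\le kn^{-\gamma}$ for a fixed $\gamma>0$, we may take $t$ constant, and the two bounds differ by $O_\gamma(\sqrt{\log n})$. In general, the upper bound loses a factor $\exp(O(\log^{2/3}n))$. We do not know whether Theorem~\ref{thm:sync} holds with the bound $C(\varepsilon+\log k/\sqrt n)$, which would be optimal by Theorem~\ref{thm:test}.

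The dependence on $N$ is not determined when $k$ is bounded, or when $N$ is larger than Corollary~\ref{cor:rate} allows. Our minimax bounds do not address $k>n$ or sparse graphs. Finally, the estimator uses exhaustive search, and we do not know which rates can be attained in polynomial time.

\end{document}
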